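# Bundling Treatments to Learn the Optimal Blend of Proxy Metrics and a North Star

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experimenters turn to proxy metrics when their north star metric is too noisy to decide individual A/B tests. But the best way to combine the two depends on the joint distribution of treatment effects, which must be learned from that same noisy north star. In this paper, I determine the cost of learning it when the experimenter also controls the design. I consider $J$ treatments with i.i.d., additive effects, which can be tested in any combination on shared, divisible traffic with Gaussian noise of known covariance. Regret is the total north star return lost relative to an oracle that knows the distribution and has the same traffic. For a fixed number of proxies whose standardized effects rarely exceed $2\log J$, the minimax regret with $k$ follow-up rounds is $J^{1/(2^{k+2}-2)}$ standard errors, up to logarithmic factors. Thus, every design fixed in advance has worst-case regret of order at least $J^{1/2}$, one follow-up round achieves $J^{1/6}$, and about $\log_2\log J$ rounds are necessary and sufficient for polylogarithmic regret. The design that attains these rates uses early readings to bundle treatments so that their north star effects add up. It requires no past experiments, surrogacy assumption, or parametric model of the effects.

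## 1 Introduction

Proxy metrics help experimenters decide A/B tests whose effects on the north star are too small to detect. When both kinds of metric are observed, both should inform the decision. Chou [7] shows how to blend them for Gaussian treatment effects, with weights estimated from past experiments.

This approach faces a circularity. Experimenters need the proxy because the north star is insensitive, yet they must use the north star to learn how far the proxy can be trusted. Practitioners report that few platforms have enough suitable experiments to do so [15]. Three questions follow:

1. How much of the return to experimentation is necessarily lost by not knowing the relationship between the proxies and the north star?
2. Is meta-analysis of ordinary A/B tests the right way to learn this relationship?
3. If not, how should an experimentation program be organized?

In this paper, I answer these questions for programs of $J$ treatments whose effects are i.i.d. and additive and whose tests can share traffic. The main tool is a *bundle*: a comparison of one set of treatments against another, which measures

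$$
\sum_{j=1}^J w_jY_j,\qquad w_j\in\{-1,0,1\},
$$

where $Y_j$ is the north star effect of treatment $j$. With signs chosen in advance, mean-zero effects largely cancel, and the sum grows like $\sqrt J$. With signs chosen from an informative proxy, it grows like $J$. The standard error is the same in both cases.

Bundling has a price, because a treatment in a bundle is not being measured individually. I solve the resulting tradeoff up to logarithmic factors. With known Gaussian noise and a fixed number of light-tailed proxies, the minimax loss of the *entire program*, in standard errors of one full-size test, is:

| Follow-up rounds | 0 | 1 | 2 | $k$ | $\approx\log_2\log J$ |
|---|---|---|---|---|---|
| Minimax regret, up to logarithms | $J^{1/2}$ | $J^{1/6}$ | $J^{1/14}$ | $J^{1/(2^{k+2}-2)}$ | $1$ |

The benchmark is the best design and launch rule, linear or not, available to an experimenter who knows the distribution of effects. All traffic spent on learning is charged to the learner. The lower bounds cover every design with the stated number of rounds.

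## 2 Related Literature

The closest work learns proxy metrics and decision rules from completed experiments [5, 7, 8, 18], often within the return-aware framework of [4, 16]. Chou [7] leaves open both non-Gaussian effects and programs without past experiments. Regret guarantees are known when the estimates are taken as given [6, 9, 13]. In particular, Chen et al. [6] show that the minimax regret for selecting among $J$ independent Gaussian estimates, relative to a class of threshold rules, is $J^{-1/2}$ per decision up to logarithms, or $J^{1/2}$ in total. I show that this rate also governs designs fixed in advance in the present setting, and that adaptive bundling reduces it to a power of $\log J$. Adusumilli et al. [1] study empirical Bayes estimation when individual arms are sampled adaptively. Wen et al. [19] study adaptive factorial designs under a low-rank model. Neither addresses the rates above.

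Several ingredients are borrowed. Orthogonal weighing designs go back to Hotelling [11], and overlapping tests and multi-treatment holdouts are common in industry [15, 17]. Selecting on one trait to reveal its relationship with another is classical in quantitative genetics [10]. Proposition 1 is in the spirit of known limits on adaptive sensing [2]. The schedule of rounds, and the idea of locating one bad round in the lower bound, are adapted from batched bandits [14]. The upper bound also uses polynomial approximation of Gaussian mixtures [12] and a margin argument [3].

## 3 Methodology

### 3.1 Framework and Notation

Treatment $j=1,\dots,J$ has effects $X_j=(P_j,Y_j)\in\mathbb R^d$ on $m\ge1$ proxies and the north star, where $d=m+1$. The $X_j$ are drawn independently from an unknown distribution $G$ with $\mathbb E|Y|<\infty$. Effects are additive across treatments.

The experimenter has $2n$ units, which I treat as divisible. A *comparison* consists of a bundle $w\in\{-1,0,1\}^J$ and a traffic share $t>0$. It gives the treatments with $w_j=1$ to $nt$ fresh units, and those with $w_j=-1$ to another $nt$. The difference in means, or *reading*, is

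$$
O\sim\mathcal N\Big(\sum_jw_jX_j,\ \frac{2\Omega}{nt}\Big),
$$

with independent noise across comparisons. The matrix $\Omega$ is known and positive-definite.

A *design with $k$ follow-up rounds* consists of rounds $0,\dots,k$. Each round is a finite list of comparisons, chosen (possibly at random) using the readings of earlier rounds. The shares sum to at most one. At the end, the design makes launch decisions $\delta_j\in\{0,1\}$. Its *information matrix* is $M=\sum_it_iw_iw_i^\top$, summed over all comparisons, so $M_{jj}\le1$.

Let $s=\sqrt{2\omega_Y/n}$ be the north star standard error of a full-size test, where $\omega_Y$ is the last diagonal entry of $\Omega$. I *standardize* by a linear map that sends $Y$ to $Y/s$ and $2\Omega/n$ to the identity. From now on, $P$ and $Y$ denote standardized effects, and returns are measured in units of $s$.

Define

$$
\mu_G(x)=\mathbb E[Y\mid\widehat X=x],\qquad R^*(G)=\mathbb E\big[\mu_G(\widehat X)^+\big],\qquad\text{where }\widehat X\mid X\sim\mathcal N(X,I).
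$$

The function $\mu_G$ is the optimal blend. It is linear for centered Gaussian $G$, but need not be linear otherwise. The *regret* of a design is

$$
\operatorname{Reg}(G)=JR^*(G)-\mathbb E\sum_jY_j\delta_j .
$$

### 3.2 The Returns to a Known Distribution

I first verify that $JR^*(G)$ is the right benchmark.

**Proposition 1.**

1. *Using a total share $t$, any collection of bundles with disjoint supports can be given independent readings, each with noise covariance $I/t$.*
2. *The largest expected return of any design, even one that depends on $G$, is $JR^*(G)$.*

*Proof.* Let the bundles be $w^1,w^2,\dots$, and take a Hadamard matrix $(H_{ia})$ with at least that many columns. Run the comparisons $\sum_aH_{ia}w^a$ with equal shares. Averaging their readings with the signs in column $a$ isolates bundle $a$. Orthogonality gives independent errors with covariance $I/t$. This proves the first item.

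Applying it to single treatments with $t=1$, and launching when $\mu_G(\widehat X_j)>0$, earns $JR^*(G)$.

Conversely, fix a design and a treatment $j$. Reveal all other effects, and append a comparison of $j$ alone with share $1-M_{jj}$. Summing over all comparisons, including the appended one, put

$$
\bar X_j=\sum_it_iw_{ij}\Big(O_i-\sum_{j'\ne j}w_{ij'}X_{j'}\Big). \tag{1}
$$

Given the effects, $\bar X_j-X_j$ is a sum of conditionally Gaussian martingale increments whose conditional covariances total exactly $I$. The exponential martingale therefore shows that it is $\mathcal N(0,I)$. Likewise, given the effects and the history through any round, the remaining increments sum to a centered Gaussian with the remaining covariance.

The likelihood of $X_j$ is proportional to $\exp(X_j\cdot\bar X_j-|X_j|^2/2)$. Hence $\mathbb E[Y_j\delta_j]=\mathbb E[\mu_G(\bar X_j)\delta_j]\le R^*(G)$. ∎

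In other words, ordinary overlapping A/B tests, which yield exactly the observation model of [7], are optimal when $G$ is known. Any benefit of bundling comes from learning $G$.

### 3.3 The Cost of Learning the Optimal Blend

Let

$$
\ell=\lceil\log J\rceil,\qquad k^*=\lceil\log_2\ell\rceil,\qquad L_k=J^{1/(2^{k+2}-2)},
$$

so that $L_{k^*}\le e$. Define the *spread* of the proxies as

$$
\mathcal S(G)=\sum_{U}\min\{1,\ J\Pr(P\in U)\},
$$

where $U$ ranges over the cells of the unit grid in $\mathbb R^m$. Up to a constant, this is the expected number of cells occupied by the $J$ proxy effects. It is always at least one.

**Theorem 1.** *There is a constant $C$, depending only on $m$, with the following property. For every $J\ge3$ and $0\le k\le k^*$, a single design with $k$ follow-up rounds satisfies*

$$
\operatorname{Reg}(G)\le C(\log J)^C\,\mathcal S(G)\,L_k
$$

*for every $G$ with $\mathbb E|Y|<\infty$.*

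Let $\mathcal G_J$ be the set of distributions with $\mathbb E|Y|<\infty$ and $\Pr(|P|>2\log J)\le1/J$. It contains any fixed Gaussian distribution once $J$ is large. Its members have $\mathcal S(G)\le(4\log J+2)^m+1$.

**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $J$ and all $0\le k\le k^*$, every design with $k$ follow-up rounds satisfies*

$$
\operatorname{Reg}(G)\ge\frac{L_k}{C(\log J)^C}
$$

*for some $G\in\mathcal G_J$.*

The proofs are in Appendices A and B. Together, the theorems identify the minimax regret over $\mathcal G_J$ as $L_k$, up to logarithmic factors.

The intuition for the exponent is as follows. Suppose that total returns are currently known up to an error $\eta$. The experimenter can bundle treatments whose decisions appear to be settled or immaterial. Doing so for a traffic share $u$ costs about $u\eta$, because appearances can be wrong by $\eta$. In exchange, the measurement error falls to about $u^{-1/2}$. A regret budget of $L$ per round therefore turns $\eta$ into $\sqrt{\eta/L}$. Going from $\eta=\sqrt J$ to $\eta=L$ in $k$ steps requires $L=L_k$.

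### 3.4 Estimation From Bundled Experiments

I now specify the design in Theorem 1 for large $J$. Its tuning constants are

$$
D=\ell^2,\quad\rho=\ell^{-2},\quad v_0=(4dD^2)^{-d},\quad K=\frac4{\sqrt{v_0}},\quad\Lambda=\frac{4d(D+1)^dD^2}{\rho v_0},\quad h=(\ell^2\Lambda)^{-2}.
$$

Each lies between two fixed powers of $\ell$. Put $t_0=1-h$ and $L=L_k$. For $0\le r\le k$, let

$$
u_r=L^{2-2^{k+2-r}},\qquad\varepsilon_r=\frac{hu_r}{2\ell}.
$$

Then

$$
u_0=1/J,\qquad u_r=L\sqrt{u_{r-1}},\qquad u_k=L^{-2}. \tag{2}
$$

By Proposition 1, all single treatments and disjoint bundles can be measured in parallel. Write $S_j(t)=tX_j+B_j(t)$ for the share-weighted sum of the readings of $j$ after it has been measured *alone* for a total share $t$. The $B_j$ can be taken to be independent standard Brownian motions, independent of the effects and of the noise in follow-up bundles.

Let $N$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree at most $D$, and let $Q_0=[-\rho/2,\rho/2)^d$. For such a polynomial $p$, define

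$$
p(\tau,\cdot)=e^{-\tau\nabla^2/2}p,\qquad F(p)=\{z\in Q_0:\ |\partial^\alpha p(z)|\le\Lambda^{|\alpha|}|p(z)|\text{ for all }\alpha\}.
$$

Here $\nabla^2$ is the Laplacian, and the exponential series is finite. Informally, $p$ is a local estimate of the blend, $p(\tau,\cdot)$ adjusts it for an additional share $\tau$ of data, and $F(p)$ is where those data are unlikely to change its sign.

The design has six steps.

1. **Split the treatments.** Divide them into two halves. In each half, reserve $N$ *estimation groups* and $\ell^2$ *check groups* for each round $r=0,\dots,k$. All groups are disjoint and have size $g=\lfloor J/(2(k+1)(N+\ell^2))\rfloor$.

2. **Run ordinary tests.** In round 0, measure every treatment alone for a share $1-\sum_{r\ge1}\varepsilon_r\ge t_0+h/2$. Record $S_j(t_0)$ and $S_j(t_0+h/2)$ along the way.

3. **Localize.** Partition $\mathbb R^d$ into cubes $Q=c+Q_0$, and write $j\in Q$ if $S_j(t_0)\in Q$. Call $Q$ *active* if $|c_d|\le\ell$. For an active cube, set
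$$
\bar c=(c_1,\dots,c_m,0)/t_0,\qquad z_j(\tau)=S_j(t_0+\tau)-c-\tau\bar c .
$$
Let $\lambda$ be the probability measure on $Q_0$ with density proportional to $\exp(-|c_de_d+z|^2/(2t_0))$, where $e_d$ is the last basis vector. Steps 4 and 5 are carried out for $r=0,\dots,k$, separately for each half and active cube, starting from $p_{-1}=0$.

4. **Bundle.** Let $F=F(p_{r-1})$. Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis of the polynomials of degree at most $D$ in $L^2(F,\lambda)$. From each group reserved for round $r$, bundle the members with $j\in Q$ and $z_j(0)\in F$. Give them independent signs, with mean $\varphi_i(z_j(0))/K$ in estimation group $i$ and mean zero in check groups. Lemma 1 below shows that $|\varphi_i|\le K$.
   - For $r\ge1$, measure these bundles, and every other treatment alone, with share $\varepsilon_r$.
   - For $r=0$, compute each north star reading from the ordinary tests as $\frac2h\sum_jw_j\big(S_{j,d}(t_0+h/2)-S_{j,d}(t_0)\big)$. Add independent Gaussian noise to raise its noise variance, which is at most $2J/h$, to $1/\varepsilon_0$.
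   - For an empty bundle, simulate the noise.

5. **Update.** With $O_i$ the north star reading of estimation group $i$, set $p_r=(JK/g)\sum_iO_i\varphi_i$. Stop this half and cube if the north star reading of some check group exceeds $2\ell/\sqrt{\varepsilon_r}$ in absolute value.

6. **Launch.** Outside active cubes, launch $j$ if $S_{j,d}(t_0)>0$. Inside an active cube, let $t_0+\tau_j$ be the total share for which $j$ was measured alone. Launch it if $\hat p(\tau_j,z_j(\tau_j))>0$, where $\hat p$ is the last polynomial computed in that cube by the *other* half.

The check groups detect when variation among the treatments themselves, rather than measurement noise, limits the accuracy of the estimate. Further bundling would then waste traffic.

### 3.5 Implications for Statistical Power

Bundling also changes how many treatments are needed before a proxy becomes useful. Consider one proxy with $P\sim\mathcal N(0,1)$ and $Y=\pm\beta P$, where $\beta>0$ is small and the sign is unknown. Launching on the correctly signed proxy shows that $JR^*(G)\ge\beta J/(2\sqrt\pi)$.

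**Proposition 2.** *In this model, every design without follow-up rounds has expected return at most $\beta^2J^{3/2}/2$ for one of the two signs.*

*Proof.* Let $\mathbf P=(P_1,\dots,P_J)$. Given $\mathbf P$ and the list of comparisons, the Kullback–Leibler divergence between the two signs is $2\beta^2\mathbf P^\top M\mathbf P$. By Pinsker's inequality, the average of the two returns is at most

$$
\frac\beta2\,\mathbb E\Big[\|\mathbf P\|_1\cdot\beta\sqrt{\mathbf P^\top M\mathbf P}\Big].
$$

Since $M$ is independent of $\mathbf P$, we have $\mathbb E[\mathbf P^\top M\mathbf P]\le J$. Also, $\mathbb E\|\mathbf P\|_1^2\le J^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

A fixed design therefore guarantees at most a fraction $\beta\sqrt{\pi J}$ of the oracle's return, whereas Theorem 1 with $k=k^*$ guarantees $1-C(\log J)^C/(\beta J)$. The required number of treatments falls from order $\beta^{-2}$ to order $\beta^{-1}$, up to logarithms.

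### 3.6 Implications for Experimentation Programs

The follow-up rounds above use a share of at most $h/2$, which tends to zero. Almost all traffic thus stays in ordinary tests. The number of rounds, however, matters. By Theorems 1 and 2, polylogarithmic regret over $\mathcal G_J$ is attainable with $(1+o(1))\log_2\log J$ rounds and requires $(1-o(1))\log_2\log J$.

Theorem 1 also covers heavy tails. If $P$ has a density bounded by a constant times $(1+|p|)^{-m-\alpha}$, then $\mathcal S(G)=O(J^{m/(m+\alpha)})$. For the bivariate $t$ distribution with three degrees of freedom simulated in [7], the regret with $k^*$ rounds is at most $J^{1/4}$, up to logarithms. The linear dependence on spread in this case of $k^*$ rounds cannot be improved in general.

**Proposition 3.** *For every integer $1\le N_0\le J$ and every design, with any number of rounds, some $G$ with $\mathcal S(G)\le N_0$ has $\operatorname{Reg}(G)\ge N_0/20$.*

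*Proof.* Let $P$ be uniform on $N_0$ points. At point $a$, let $Y=\gamma\zeta_a$, where $\gamma=N_0/(4J)$ and the $\zeta_a$ are independent uniform signs. Reveal each treatment's point, and let $n_a$ count the treatments at point $a$.

Flipping $\zeta_a$ changes the law of the data by a divergence of at most $2\gamma^2n_a^2$, and so by at most $\gamma n_a$ in total variation. Relative to perfect decisions, the average loss at $a$ is therefore at least $\frac12\mathbb E[\gamma n_a(1-\gamma n_a)]$. This is at least $1/16$, because $\mathbb En_a=J/N_0$ and $\mathbb En_a^2\le2(J/N_0)^2$. The oracle's own loss tends to zero as the points are moved apart. ∎

Taking $N_0=1$ and $P=0$ shows that the minimax rate over $\mathcal G_J$ remains $L_k$, up to logarithms, for $k>k^*$.

## 4 Numerical Illustration

The logarithmic factors in Theorem 1 are too large to give useful numbers at realistic $J$. A simpler design shows the mechanism with explicit constants in the model of Section 3.5.

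Spend half the traffic on ordinary tests. Spend the other half on the single bundle $w_j=\operatorname{sign}(\widehat P_j)$, and launch the side that wins on the north star. Let $x=\sum_jw_jY_j$, and let $\Phi$ be the standard normal distribution function. For either sign, the expected return is

$$
\tfrac12\mathbb E|x|-\mathbb E\big[|x|\,\Phi(-|x|/\sqrt2)\big]\ \ge\ \frac{\beta J}{\sqrt{6\pi}}-\frac14,
$$

because $\mathbb E[w_jP_j]=\sqrt{2/(3\pi)}$ and $\sup_{x\ge0}x\Phi(-x/\sqrt2)<1/4$. The table evaluates this bound and Proposition 2 for the worse of the two signs.

| $J$ | $\beta$ | Oracle | Any fixed design | One bundle |
|---|---|---|---|---|
| 1,000 | 0.005 | 1.41 | at most 0.40 | at least 0.90 |
| 10,000 | 0.001 | 2.82 | at most 0.50 | at least 2.05 |

This design gives up a constant fraction of the oracle's return by diverting half the traffic. The design of Section 3.4 removes that loss asymptotically.

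## 5 Conclusion

I study the cost of learning how to blend proxy metrics with a north star. For i.i.d. additive effects, known Gaussian noise, and a fixed number of light-tailed proxies, I determine this cost up to logarithmic factors for every number of rounds. With enough rounds, an experimenter who starts without knowing the distribution of effects loses only a polylogarithmic number of standard errors over the whole program.

Several questions remain. First, the design relies on additivity within large bundles. Additivity also underlies the use of cumulative returns as an objective, but interactions would bias bundle readings. Second, the logarithmic exponent in Theorem 1 grows with the number of proxies, so practical versions will need simpler models of the blend. Third, I assume that treatments are available together and that their effects are stable across rounds. Programs in which ideas arrive over time must also weigh the cost of delaying launches.

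## Appendix A. The Bundling Design Attains the Bound in Theorem 1

In both appendices, $x\lesssim y$ means $x\le C\ell^Cy$. A quantity is *negligible* if it is at most $Ce^{-\ell^2/C}$. Constants depend only on $m$. A negligible quantity remains negligible after multiplication by a fixed power of $J$.

I take $J$ to be large. For bounded $J$, ordinary tests with the rule $\widehat Y_j>0$ have regret at most $J$, which suffices.

### A.1 Polynomial Inequalities

Write $\|f\|=\sup_{Q_0}|f|$. Since $|c_d|\rho\le1/\ell$, the density of $\lambda$ relative to the uniform distribution on $Q_0$ lies in $[1/2,2]$.

**Lemma 1.** *Let $f$ and $p$ have degree at most $D$.*

*(a) On $Q_0$, $|\partial^\alpha f|\le\Lambda^{|\alpha|}\|f\|$ for all $\alpha$.*

*(b) We have $\lambda(F(p))\ge1/2$ and $\|f\|\le K\|f\|_{L^2(F(p),\lambda)}$.*

*(c) If $|\partial^\alpha f(z)|\le b\Lambda^{|\alpha|}$ for all $\alpha$, then $|f(\tau,z+\sqrt\tau Z)-f(z)|\le b/4$ whenever $0\le\tau\le h$ and $|Z|\le\ell$.*

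*Proof.* Markov's polynomial inequality states that $\|\partial_if\|\le(2D^2/\rho)\|f\|$. Iterating it gives (a).

For (b), a nonzero univariate polynomial $q$ of degree at most $D$ satisfies $|q'|>\Lambda|q|$ only within distance $D/\Lambda$ of one of its complex roots. This set has length at most $2D^2/\Lambda$. Apply this along coordinate lines to each $\partial^\alpha p$. Outside a set of relative volume at most

$$
d(D+1)^d\,\frac{2D^2}{\Lambda\rho}=\frac{v_0}2,
$$

we have $|\partial_i\partial^\alpha p|\le\Lambda|\partial^\alpha p|$ for all $i$ and $\alpha$. By induction, all such points belong to $F(p)$. In particular, $\lambda(F(p))\ge1/2$.

Markov's inequality also shows that $|f|\ge\|f\|/2$ on a subcube of side $\rho/(4dD^2)$ at a maximizer of $|f|$. This subcube has relative volume $v_0$, and at least half of it lies in $F(p)$. Hence $\int_{F(p)}f^2\,d\lambda\ge v_0\|f\|^2/16$.

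For (c), expand $f(\tau,z+y)=\exp(y\cdot\nabla-\tau\nabla^2/2)f(z)$ with $y=\sqrt\tau Z$. The nonconstant terms total at most $b\big(e^{\Lambda\|y\|_1+dh\Lambda^2/2}-1\big)=O(b/\ell)$. ∎

### A.2 Reduction to One Cube

Let $\delta_j^*=\mathbf 1\{\mu_G(S_j(1))>0\}$, whether or not $S_j(1)$ is observed. Then $\operatorname{Reg}(G)=\sum_j\mathbb E[Y_j(\delta_j^*-\delta_j)]$.

Outside active cubes, a decision with the wrong sign requires $|B_{j,d}(t_0)|\ge\ell-1+t_0|Y_j|$. These treatments contribute at most a negligible amount.

For $j$ in an active cube, put $\theta_j=X_j-\bar c$. Then $\theta_{j,d}=Y_j$ and

$$
t_0\theta_j=z_j(0)+c_de_d-B_j(t_0),\qquad\text{so}\qquad|\theta_j|\le2\big(1+\ell+|B_j(t_0)|\big).
$$

Replace $Y_j$ by $\widetilde Y_j=Y_j\mathbf 1\{|\theta_j|\le6\ell\}$ in all bundle readings and payoffs, leaving the paths $S_j$ unchanged. This has no effect unless $\max_j|B_j(t_0)|>\ell$. By the preceding bound, it changes the regret negligibly. From now on, I analyze this modified process.

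Fix an active cube $Q$. Let $\pi_Q=\Pr(j\in Q,\ |\theta_j|\le6\ell)$ and

$$
\operatorname{Reg}_Q=\sum_j\mathbb E\big[\mathbf 1\{j\in Q\}\widetilde Y_j(\delta_j^*-\delta_j)\big].
$$

Clearly $\operatorname{Reg}_Q\le6\ell J\pi_Q$. I will show that

$$
\operatorname{Reg}_Q\lesssim L. \tag{3}
$$

This implies Theorem 1. Indeed, $\pi_Q$ is at most the total probability of the unit proxy cells within distance $6\ell$ of $(\bar c_1,\dots,\bar c_m)$. Each unit cell is counted by $\lesssim1$ active cubes. Therefore $\sum_Q\min\{1,J\pi_Q\}\lesssim\mathcal S(G)$.

### A.3 A Change of Measure

Let $\mathbb E_0$ refer to a driftless Brownian motion $z(\tau)$ with $z(0)\sim\lambda$. Given $\theta_j=\theta$, the density of $S_j(t_0)$ at $c+z$ is a constant times

$$
e^{-|c_de_d+z|^2/(2t_0)}\;e^{\theta\cdot z}\;e^{c_d\theta_d-t_0|\theta|^2/2}.
$$

Thereafter, $z_j$ is a Brownian motion with drift $\theta$. Absorbing the last factor and the constants into the law of $\theta$ gives a finite measure $\nu$ on $\{|\theta|\le6\ell\}$ such that

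$$
J\,\mathbb E\big[\mathbf 1\{j\in Q,|\theta_j|\le6\ell\}\,\Psi\big]=\int\mathbb E_0\big[\Psi\,e^{\theta\cdot z(\tau)-\tau|\theta|^2/2}\big]\,d\nu(\theta) \tag{4}
$$

for every bounded function $\Psi$ of $\theta$ and the path up to time $\tau$. On the region $\mathcal D=\{0\le\tau\le h,\ |z|\le d\rho\}$, the exponential lies in $[1/2,2]$. In particular, $\nu$ has mass at most $2J$. Define

$$
H(\tau,z)=\int\theta_d\,e^{\theta\cdot z-\tau|\theta|^2/2}\,d\nu,\qquad V=\int\theta_d^2\,d\nu .
$$

Differentiating gives

$$
\partial H/\partial z_d\ge V/2\quad\text{on }\mathcal D. \tag{5}
$$

Let $q$ be the degree-$D$ Taylor polynomial of $H(0,\cdot)$ at zero. The coefficient of $\zeta^i$ in $\exp(\zeta\theta\cdot z-\zeta^2\tau|\theta|^2/2)$ is $e^{-\tau\nabla^2/2}(\theta\cdot z)^i/i!$. On $\mathcal D$, Cauchy's estimate on the circle $|\zeta|=e$ bounds this coefficient by $2e^{-i}$. Summing over $i>D$ yields

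$$
|H(\tau,z)-q(\tau,z)|\le\xi:=48\ell Je^{-D}\quad\text{on }\mathcal D. \tag{6}
$$

Note that $\xi$ is negligible.

### A.4 Accuracy of the Estimates

**Lemma 2.** *In either half, outside an event of negligible probability:*

*(a) if round $r\ge1$ is run, then $\|p_{r-1}-q\|\lesssim u_{r-1}^{-1/2}$;*

*(b) the last polynomial satisfies $\|\hat p-q\|\lesssim\sqrt V+L$.*

*Proof.* Condition on this half's rounds before $r$, and suppose that round $r$ is run. The set $F$ is then fixed, and the groups of round $r$ are independent of the conditioning.

Each reading is a sum of $g$ i.i.d. terms $W_j$ plus independent $\mathcal N(0,1/\varepsilon_r)$ noise. Here $W_j=w_j\widetilde Y_j$ for bundled members and $W_j=0$ for the others. By (4) and Lemma 1(b),

$$
|W_j|\le6\ell,\qquad\frac V{4J}\le\mathbb EW_j^2\le\frac{2V}J .
$$

In estimation group $i$, $\mathbb EW_j=(JK)^{-1}\int_F\varphi_iH(0,\cdot)\,d\lambda$. Thus $\mathbb Ep_r$ is the polynomial projection of $H(0,\cdot)$ in $L^2(F,\lambda)$, and $\|\mathbb Ep_r-q\|\le K\xi$.

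By Bernstein's inequality, outside a negligible event each sum is within $\ell\sqrt V+\ell^3$ of its mean. Similarly, each noise term is at most $\ell/\sqrt{\varepsilon_r}$ in absolute value. Since $J/g$, $N$ and $K$ are all $\lesssim1$,

$$
\|p_r-q\|\lesssim\sqrt V+u_r^{-1/2}. \tag{7}
$$

In check groups, $W_j$ is symmetric. On the same event, stopping at round $r$ therefore implies

$$
u_r^{-1/2}\lesssim\sqrt V+1. \tag{8}
$$

Conversely, let $\sigma^2\ge gV/(4J)$ be the variance of a check reading $O$. Suppose that $\sigma\ge6\ell/\sqrt{\varepsilon_r}$. Then $\mathbb EO^4\le3\sigma^4+36\ell^2\sigma^2\le4\sigma^4$. The Paley–Zygmund inequality gives $\Pr(O^2>\sigma^2/2)\ge1/16$, and any such reading triggers a stop. The chance that none of the $\ell^2$ independent checks does so is negligible. Hence, outside a negligible event, continuing after round $r$ implies $\sigma<6\ell/\sqrt{\varepsilon_r}$, and so

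$$
\sqrt V\lesssim u_r^{-1/2}. \tag{9}
$$

Take a union bound over rounds. Part (a) follows from (7) and (9). Part (b) follows from (7), together with (8) if a stop occurs and $u_k^{-1/2}=L$ otherwise. ∎

### A.5 Regret in the Cube

Fix $j$. Condition on the other half and, if $j$ is reserved for a round $r\ge1$, on the groups and readings of the earlier rounds in its own half. All of this is independent of $(X_j,B_j)$.

Under this conditioning, $\hat p$ is fixed and $\tau_j$ is a function of $z_j(0)$. It equals $h-\varepsilon_r$ if $j$'s round $r\ge1$ is run and $z_j(0)\in F(p_{r-1})$, and it equals $h$ otherwise. By (4), $J$ times the conditional contribution of $j$ to $\operatorname{Reg}_Q$ is at most

$$
\underbrace{\mathbb E_0\big[H(h,z(h))^+-H(\tau_j,z(\tau_j))^+\big]}_{\text{cost of bundling}}+\underbrace{\mathbb E_0\big[|H|\,\mathbf 1\{|H|\le|H-\hat p|\}\big]}_{\text{cost of estimation}},
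$$

where the second term is evaluated at $(\tau_j,z(\tau_j))$. Both terms are always $O(\ell J)$. I may therefore assume the bounds of Lemma 2 for $\hat p$ and $p_{r-1}$.

Given $z(0)=z$, the variable $z(\tau)$ has the law of $z+\sqrt\tau Z$ with $Z$ standard normal. Put $f_z(\tau)=H(\tau,z+\sqrt\tau Z)$. Since $|f_z(\tau)|\le24\ell Je^{|Z|}$, the event $|Z|>\ell$ contributes negligibly. On its complement, all arguments below lie in $\mathcal D$.

**Cost of estimation.** By Lemma 1(a, c), Lemma 2(b) and (6), $|H-\hat p|\le\eta$ for some $\eta\lesssim\sqrt V+L$. If $V\le L$, the cost is thus $\lesssim L$.

Suppose instead that $V>L$. Fix $Z$, the first $m$ coordinates of $z$, and one of the two possible values of $\tau_j$. By (5), the values of $z_d$ with $|H|\le\eta$ form a set of length at most $4\eta/V$. The cost is therefore $\lesssim\eta^2/V\lesssim1+L^2/V\lesssim L$.

**Cost of bundling.** This cost is zero unless $j$'s round $r\ge1$ is run. In that case, let $p=p_{r-1}$, and now put $\eta=\|p-q\|+\xi\lesssim u_{r-1}^{-1/2}$. For $z\in F(p)$, I must bound $\mathbb Ef_z(h)^+-\mathbb Ef_z(h-\varepsilon_r)^+$. There are two cases.

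First, suppose that $|p(z)|\ge4\eta$. For $|Z|\le\ell$ and every $\tau\le h$, Lemma 1(a, c) and (6) give

$$
|f_z(\tau)-p(z)|\le\tfrac14|p(z)|+\tfrac54\eta<|p(z)| .
$$

Thus $f_z(\tau)$ has the sign of $p(z)$. Since $\mathbb Ef_z(\tau)=H(0,z)$ for every $\tau$, the difference is negligible.

Second, suppose that $|p(z)|<4\eta$. The definition of $F(p)$ and Lemma 1(a) give $|\partial^\alpha q(z)|\le5\eta\Lambda^{|\alpha|}$. Apply Lemma 1(c) to the first and second derivatives of $q$. For $|Z|\le\ell$ and $\tau\in[h/2,h]$, this yields

$$
\Big|\frac d{d\tau}q(\tau,z+\sqrt\tau Z)\Big|=\Big|-\frac{\nabla^2q}2+\frac{Z\cdot\nabla q}{2\sqrt\tau}\Big|\lesssim\eta .
$$

By (6) and (2), the difference is, up to a negligible term,

$$
\lesssim\varepsilon_r\eta\lesssim u_r/\sqrt{u_{r-1}}=L .
$$

Each treatment thus contributes $\lesssim L/J$ to $\operatorname{Reg}_Q$. This proves (3), and with it Theorem 1. ∎

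## Appendix B. No Design With $k$ Follow-Up Rounds Has a Smaller Exponent

The proof shows that a design either learns too little by the end, or bundles too heavily in some round before it can know that doing so is safe.

### B.1 The Hard Distributions

Let $U_j\sim\mathcal N(0,1)$, and let the $\sigma_j$ be independent uniform signs. Set all proxies but the first to zero, and let

$$
P_j=U_j+\ell\sigma_j,\qquad Y_j=\sigma_j(\beta U_j-\gamma),\qquad|\beta|,|\gamma|\le1 .
$$

These distributions belong to $\mathcal G_J$ for large $J$.

Reveal $\sigma=(\sigma_j)$ to the experimenter once the list of comparisons for round 0 is fixed. This can only help. Reveal $\sigma$ to the oracle as well. This changes $JR^*(G)$ negligibly, because $\operatorname{sign}(\widehat P_j)=\sigma_j$ except with negligible probability. It suffices to bound the regret in this modified problem. After known terms are subtracted, a proxy reading measures $w\cdot U$. Throughout, histories include the design's random seed.

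Let $M_r$ be the information matrix of rounds $0,\dots,r$. It is determined before the readings of round $r$ are seen. Writing $\sigma U$ for the coordinatewise product, put

$$
I_r=(\sigma U)^\top M_r(\sigma U)+\sigma^\top M_r\sigma,\qquad x_r=8J^2u_r .
$$

Let $\Pr_0$ denote probability under $\beta=\gamma=0$. Relative to $\Pr_0$, the likelihood ratio of $(\sigma,U)$ and the history through round $r$ is

$$
\exp\Big(\beta W-\gamma W'-\tfrac12(\beta\sigma U-\gamma\sigma)^\top M_r(\beta\sigma U-\gamma\sigma)\Big).
$$

Here $W=\sum_it_i(w_i\cdot\sigma U)O_{i,d}$ and $W'=\sum_it_i(w_i\cdot\sigma)O_{i,d}$, summed over these rounds. Under $\Pr_0$, both are martingales with conditionally Gaussian increments and total conditional variance at most $I_r$. By the exponential martingale inequality, the event

$$
E_r=\{I_r\le x_r,\ |W|\le\ell\sqrt{x_r},\ |W'|\le\ell\sqrt{x_r}\}
$$

differs from $\{I_r\le x_r\}$ by a negligible $\Pr_0$-probability. Moreover,

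$$
\text{on }E_r,\text{ the likelihood ratio is at least }\tfrac12\text{ whenever }|\beta|,|\gamma|\le\frac1{8\ell\sqrt{x_r}}. \tag{10}
$$

### B.2 Designs That Learn Too Little

Suppose that $\Pr_0(I_k\le x_k)\ge1/4$. Take $\beta=0$ and $\gamma=\pm\gamma_0$, where $\gamma_0=1/(8\ell\sqrt{x_k})$. The oracle then decides perfectly. For any launch decisions, the losses under the two signs sum to $J\gamma_0$. By (10), the two regrets sum to at least

$$
\tfrac12J\gamma_0\Pr\nolimits_0(E_k)\gtrsim u_k^{-1/2}=L .
$$

### B.3 Designs That Bundle Too Early

Suppose instead that $\Pr_0(I_k\le x_k)<1/4$. Since $M_0$ is independent of $(\sigma,U)$, the mean of $I_0$ is at most $2J$. Hence $\Pr_0(I_0\le x_0)\ge3/4$. It follows that $k\ge1$ and that some $1\le r\le k$ satisfies

$$
\Pr\nolimits_0(I_{r-1}\le x_{r-1},\ I_r>x_r)\ge\frac1{2k}.
$$

Intersect this event with $E_{r-1}$ and $\{|U|^2\le3J\}$, losing negligible probability. On the intersection, the largest eigenvalue of $M_r$ is at least $x_r/(4J)=2Ju_r$.

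Let $v$ be a top eigenvector of $M_r$, scaled so that $|v|^2$ is the top eigenvalue. Then $M_r\succeq vv^\top$, so $|v_j|\le1$. Coordinates with $|v_j|<\sqrt{u_r}$ contribute at most $Ju_r$ to $|v|^2$. Since $u_r\ge u_1\ge J^{-1/2}$, the other coordinates fall into at most $\ell$ dyadic ranges.

By the pigeonhole principle, there are a deterministic $a\in[\sqrt{u_r},1]$ and an event $E\subseteq E_{r-1}$ with $\Pr_0(E)\gtrsim1$ on which

$$
A:=\{j:|v_j|\ge a\}\quad\text{satisfies}\quad|A|\ge\frac{Ju_r}{4\ell a^2}. \tag{11}
$$

Both $E$ and $A$ are determined by $(\sigma,U)$ and the history through round $r-1$. The experimenter knows $A$.

Now take

$$
\beta=\frac1{8\ell^2\sqrt{x_{r-1}}}\le J^{-1/2},\qquad\gamma=\beta b,\qquad b\in[-\ell,\ell],
$$

so that $Y_j=\beta\sigma_j(U_j-b)$ and (10) applies on $E$. Put $\kappa=2+\beta^2\le3$.

Let $\mathcal O$ denote everything the experimenter eventually observes. Under these parameters, the law of $U$ given $\mathcal O$ is Gaussian with precision matrix

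$$
\Pi=I+M+\beta^2\operatorname{diag}(\sigma)M\operatorname{diag}(\sigma).
$$

Adaptivity does not alter this, since the choices of comparisons contribute no likelihood factor involving $U$. Whatever happens after round $r$, we have $\Pi\succeq vv^\top$ and $\Pi_{jj}\le\kappa$.

For each $j$, complete the experiment as in (1). Write $\bar U_j$ for the proxy coordinate of $\bar X_j$ minus $\ell\sigma_j$, and $\bar Y_j$ for its north star coordinate. In the completed experiment, $U_j$ has posterior variance $1/\kappa$ and a posterior mean $T_j$ satisfying

$$
T_j-b=(\bar U_j-2b+\beta\sigma_j\bar Y_j)/\kappa . \tag{12}
$$

Given $\mathcal O$, $T_j$ is Gaussian with variance $\Delta_j=(\Pi^{-1})_{jj}-1/\kappa$. As in Proposition 1, the oracle earns $\beta\,\mathbb E(\sigma_j(T_j-b))^+$ from $j$, while the design earns $\beta\,\mathbb E[\sigma_j(T_j-b)\delta_j]$. The regret on $j$ is therefore at least

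$$
\beta\,\mathbb E\min\big\{\mathbb E[(T_j-b)^+\mid\mathcal O],\ \mathbb E[(T_j-b)^-\mid\mathcal O]\big\}. \tag{13}
$$

**The lost information cannot be recovered.** I claim that $B=\{j\in A:\Delta_j<a^2/36\}$ always has fewer than $6/a^2$ elements. Suppose not, and let $y_1\ge y_2\ge\cdots$ be the eigenvalues of the submatrix $\Pi_{BB}$. Then $y_1\ge|B|a^2\ge2\kappa$ and $\sum_iy_i\le\kappa|B|$. Use $(\Pi^{-1})_{BB}\succeq(\Pi_{BB})^{-1}$ and the identity

$$
\frac1y-\frac1\kappa=\frac{\kappa-y}{\kappa^2}+\frac{(y-\kappa)^2}{\kappa^2y}.
$$

They give

$$
\sum_{j\in B}\Delta_j\ge\frac{(y_1-\kappa)^2}{\kappa^2y_1}\ge\frac{y_1}{36}\ge\frac{|B|a^2}{36},
$$

which contradicts the definition of $B$.

**The loss is costly near the launch threshold.** Let $\alpha=a/(6\ell)$. For $j\in A\setminus B$, we have $\sqrt{\Delta_j}\ge\ell\alpha$. If the conditional mean of $T_j-b$ exceeds $\ell\sqrt{\Delta_j}$ in absolute value, then $\Pr(|T_j-b|\le\alpha\mid\mathcal O)$ is negligible. Otherwise, its conditional density varies by a factor of at most $e^3$ on $[-\alpha,\alpha]$.

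In either case, up to a negligible term, the minimum in (13) is at least $\frac\alpha{4e^3}\Pr(|T_j-b|\le\alpha\mid\mathcal O)$. Summing over $j$, the total regret is at least

$$
\frac{\beta\alpha}{4e^3}\Big(\mathbb E\,\#\{j\in A:|T_j-b|\le\alpha\}-\frac6{a^2}\Big), \tag{14}
$$

again up to a negligible term.

**Many treatments are near the threshold.** We have $\beta\ell\le\alpha$, and $|\bar Y_j|\le\ell$ except with negligible probability. By (12), it therefore suffices to count the $j\in A$ with $|\bar U_j-2b|\le\alpha$.

By the martingale observation following (1), the law of $\bar U_j$ given $(\sigma,U)$ and the history through round $r-1$ does not depend on $(\beta,b)$. Hence (10) yields

$$
\Pr(j\in A,\ |\bar U_j-2b|\le\alpha)\ge\tfrac12\Pr\nolimits_0(E,\ j\in A,\ |\bar U_j-2b|\le\alpha).
$$

Average over $b$ uniform on $[-\ell,\ell]$. Whenever $|\bar U_j|\le\ell$, which fails with negligible probability, a fraction $\alpha/(2\ell)$ of the values of $b$ satisfy $|\bar U_j-2b|\le\alpha$. By (11), some $b$ thus makes the expected count in (14) $\gtrsim Ju_r/a$.

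This count dominates $6/a^2$, because $Ju_ra\ge Ju_r^{3/2}\ge J^{1/4}$. By (14) and (2), the regret is

$$
\gtrsim\beta Ju_r\gtrsim u_r/\sqrt{u_{r-1}}=L .
$$

This proves Theorem 2. ∎
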